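# The Oracle of Scope Experts: Perfect Ensemble Accuracy from Uninformative Depths

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of graph neural networks (GNNs) of different depths are often motivated by their *oracle accuracy*, the fraction of nodes that at least one depth classifies correctly. This quantity rises steadily as depths are added. We determine what the rise measures for linear (SGC) experts. On every graph with weakly dependent labels, the oracle error is exponentially small in a count of distinct depths that depends on the graph alone, and this is tight up to constants in the exponent. In the regular contextual stochastic block model with any finite mixture of homophily subgroups, we obtain the full phase diagram. The oracle error of depths $0,\dots,L$ is $L^{-\theta_3+o(1)}$ inside an explicit homophily window, $L^{-\theta_1+o(1)}$ at its Kesten–Stigum edge, and bounded away from zero elsewhere. Here $\theta_k$ is the persistence exponent of the heat equation in $\mathbb R^k$. In this model, the oracle becomes perfect if and only if the deep experts become uncorrelated with the label.

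## 1 Introduction

The depth of a GNN fixes its *scope*, the neighborhood from which a node is classified. Deng et al. [1] train one expert for each depth and combine their logits with a gating model, Moscat. Two diagnostics support the design (their Figure 3). The *overlapping ratio* shows that different depths are correct on different nodes. The *oracle ensemble* shows that the union of these nodes keeps growing with the maximum depth, which they take as a reason to add more experts. Abbahaddou et al. [2] use the same oracle to motivate adaptive depth.

Existing theory of depth concerns the error of one classifier at a time [3, 4]. The oracle depends on the joint law of all depths, so this theory does not describe it. We therefore ask: *how fast does the set of nodes misclassified by every scope expert shrink, and does its shrinking indicate that depth carries information?*

Our starting point is that the SGC logits of a node, read in order of depth, solve a heat equation with random initial data. All experts fail when this solution keeps the wrong sign, which is known in statistical physics as *persistence* [5]. Rigorous results cover Gaussian data in Euclidean space [6]. For networks, we know only of simulations [7]. Our setting also requires initial data that are dependent and non-Gaussian, because they contain the labels. We make three contributions.

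**A law for every graph:** With weakly dependent labels, the oracle error is $e^{-\Theta(N(L))}$. Here $N(L)$ counts the depths whose pairwise overlapping ratios on *pure noise* are at most $1/2$.

**Exact exponents:** Under mixed homophily, we locate both phase boundaries and identify the decay exponents. The exponents do not depend on the degree or on the quality of the features.

**A consequence for evaluation:** The oracle error vanishes exactly where deep experts lose their correlation with the label. A rising oracle curve is therefore not, by itself, evidence of accuracy that a gate can recover.

## 2 Preliminaries

Let $\mathcal G$ be a locally finite undirected graph with adjacency matrix $\mathbf A$ and degree matrix $\mathbf D$. Put $\widetilde{\mathbf A}=(\mathbf D+\mathbf I)^{-1/2}(\mathbf A+\mathbf I)(\mathbf D+\mathbf I)^{-1/2}$. The test node $o$ has degree $d_o$, and $|v|$ is the distance from $o$ to $v$. Labels are $y_v\in\{\pm1\}$. Features are $x_v=\mu y_v+g_v$, where the $g_v$ are standard Gaussians, independent of each other and of the labels. We write $\Phi$ for the standard normal distribution function. Related work is in Appendix A and proofs are in Appendix B.

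**Scope experts.** Expert $\ell$ predicts the sign of $s_\ell(\widetilde{\mathbf A}^\ell x)_o$ [8]. Expert $0$ ignores the graph. The *trained head* is
$$s_\ell=\operatorname{sign}\mathbb E[y_o(\widetilde{\mathbf A}^\ell x)_o].$$
For sign-symmetric labels and vector features $N(\pm\boldsymbol\mu,\mathbf I)$, population least squares gives exactly this classifier, with $\mu=\|\boldsymbol\mu\|$. A zero head counts as wrong.

**Oracle error.** The probability that all experts up to depth $L$ fail is
$$\mathcal E(L)=\mathbb P\big(s_\ell\,y_o(\widetilde{\mathbf A}^\ell x)_o\le0\ \text{ for all }0\le\ell\le L\big).$$

**Scope count.** Let $q_n=\widetilde{\mathbf A}^n(o,o)$, a random walk return probability, and let
$$\varrho(j,k)=q_{j+k}/\sqrt{q_{2j}q_{2k}}\in(0,1].$$
On pure noise ($\mu=0$, heads $+1$), experts $j$ and $k$ have overlapping ratio
$$\frac{\mathbb P(\text{both correct})}{\mathbb P(\text{at least one correct})}=\frac{\pi-\arccos\varrho(j,k)}{\pi+\arccos\varrho(j,k)}.$$
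This is at most $1/2$ exactly when $\varrho(j,k)\le1/2$, and we then call the two depths *separated*. The scope count $N(L)$ is the largest number of pairwise separated depths in $\{0,\dots,L\}$.

**Persistence exponents.** Let $(U_t)_{t>0}$ be the continuous centered Gaussian process with covariance $(2\sqrt{st}/(s+t))^{k/2}$. It is the normalized solution, at one point, of the heat equation in $\mathbb R^k$ started from white noise. Dembo and Mukherjee [6, Lemma 1.1 and Remark 1.2] prove that there is $\theta_k\in(0,\infty)$ such that
$$\mathbb P\Big(\sup_{1\le t\le T}U_t\le\delta_T\Big)=T^{-\theta_k+o(1)}\quad\text{whenever }\delta_T\to0.\tag{1}$$
In their notation, $\theta_k=b_{k/2-1}$. Simulations give $\theta_1\approx0.121$ and $\theta_3\approx0.238$ [5].

## 3 Understanding the Oracle Ensemble of Scope Experts

### 3.1 Counting Distinct Experts: What Drives the Oracle Curve?

We first allow an arbitrary graph and restrict only the dependence between labels.

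**Assumption 3.1 (Weakly dependent labels).** For every finitely supported vector $a$, $\mathbb E e^{\langle a,y\rangle}\le e^{\sigma^2\|a\|^2/2}$.

Independent uniform labels satisfy this with $\sigma=1$.

**Theorem 3.2 (Oracle law on any graph).** *Under Assumption 3.1, there are $c,C>0$, depending only on $\mu\sigma$, such that for every graph, test node and $L$,*
$$e^{-CN(L)}\le\mathcal E(L)\le2e^{-cN(L)}.$$
*The upper bound holds for arbitrary heads in $\{\pm1\}$. The lower bound holds when all heads are $+1$.*

Trained heads are all $+1$ whenever $\mu>0$ and label correlations are nonnegative. In that case, the overlap diagnostic of [1], run on noise, determines the oracle diagnostic up to constants in the exponent. It remains to see how the scope count grows.

**Proposition 3.3 (Growth of the scope count).**

1. *On every graph, $N(L)\le2+\sqrt{2L\log_2(d_o+1)}$.*
2. *If $q_{2n}\asymp a^nn^{-\gamma}$ for some $a,\gamma>0$, then $N(L)\asymp\log L$.*
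3. *If $\mathcal G$ is infinite and connected with $\|\widetilde{\mathbf A}\|=1$, then $\varrho(j,k)\to0$ as $k\to\infty$ for each $j$. In particular, $N(L)\to\infty$.*

Thus $L$ scope experts amount to at most $O(\sqrt L)$ independent guesses. On lattices and regular trees they amount to $\Theta(\log L)$ guesses, so the oracle error decays polynomially.

The standard sparse contextual stochastic block model (CSBM) [9] has unbounded degrees and need not satisfy Assumption 3.1. Below the Kesten–Stigum threshold, its oracle still becomes perfect on the giant component.

**Proposition 3.4 (Poisson degrees).** *Let $\mathcal G$ be a Poisson Galton–Watson tree of mean $\Delta>1$. Let the root label be uniform, and let each edge be intra-class independently with probability $p$. If $\Delta(2p-1)^2<1$, then $\mathcal E(L)\to0$ for almost every infinite tree and all heads in $\{\pm1\}$.*

### 3.2 Exact Decay Rates under Mixed Homophily: A Persistence Perspective

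For sharp rates at all homophily levels, we use an undirected regular version of the CSBM-Subgroup model of [1, 10]. We work on its local limit, so the graph size tends to infinity before the depth does.

**Assumption 3.5 (Regular CSBM-Subgroup).** The graph is the $d$-regular tree, with $d\ge3$ and $b=d-1$. Nodes have independent subgroups $m_v\in\{1,\dots,M\}$ with probabilities $\Pr(m)>0$. The root label is uniform and independent of the subgroups. Given these, each edge $uv$ is intra-class independently with probability $p(m_u,m_v)\in(0,1)$, where $p$ is symmetric.

Define the self-adjoint operator
$$(K\phi)(m)=\sum_{m'}\Pr(m')\,(2p(m,m')-1)\,\phi(m')$$
on $L^2(\Pr)$. The *homophily modes* $\lambda_1>\dots>\lambda_J$ are the eigenvalues of $K$ whose eigenspaces are not orthogonal to the constants. They lie in $(-1,1)$. With one subgroup, the only mode is $2p-1$. Set
$$\lambda_+=\frac1{\sqrt b},\qquad\lambda_-=-\frac{1+\sqrt b+\sqrt{1+2\sqrt b}}{b}.$$

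**Theorem 3.6 (Oracle phase diagram).** *Under Assumption 3.5, with $\mu>0$ and trained heads:*

- *(i) If $\lambda_-<\lambda_J$ and $\lambda_1<\lambda_+$, then $\mathcal E(L)=L^{-\theta_3+o(1)}$.*
- *(ii) If $\lambda_-<\lambda_J$ and $\lambda_1=\lambda_+$, then $\mathcal E(L)=L^{-\theta_1+o(1)}$.*
- *(iii) If $\lambda_J\le\lambda_-$ or $\lambda_1>\lambda_+$, then $\inf_L\mathcal E(L)>0$.*

*In (i) and (ii), the accuracy of expert $L$ tends to $1/2$, and the correlation of its logit with $y_o$ tends to $0$. In (iii), this correlation is bounded away from $0$ at even depths. The rate in (i) also holds for $\mu=0$ with all heads $+1$.*

Three properties follow.

**Property 1:** Oracle accuracy tends to $100\%$ *if and only if* the deep logits become uncorrelated with the label. Uninformative experts keep changing their prediction, so one of them is eventually right. Informative experts can agree on the same mistake at all depths.

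**Property 2:** The window is wider on the heterophilous side, because self-loops damp alternating signals. With one subgroup and $d=17$, the oracle becomes perfect exactly for $1/4<p\le5/8$. For $d\le6$ we have $\lambda_-<-1$, so it becomes perfect for every $p\le1/2$.

**Property 3:** Average homophily does not determine the regime. Take two equally likely subgroups with $p(1,1)=\frac12+s$, $p(2,2)=\frac12-s$ and $p(1,2)=\frac12$. The average homophily is $1/2$ and the modes are $\pm s$. For $d\ge6$, all three regimes occur as $s$ ranges over $(0,\frac12)$.

## 4 Discussion and Analysis

**Comparison with gating.** Under Assumption 3.5, let $p_*$ be the smallest of the numbers $p(m,m')$ and $1-p(m,m')$. Even given all subgroups and all other labels and features, each value of $y_o$ has probability at least $p_*^d$ before $x_o$ is seen. Every classifier, and hence every gate, therefore has error at least $2p_*^d\Phi(-\mu)$. In regimes (i) and (ii), the ratio of the best gate's error to the oracle's diverges polynomially.

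**Case study: does the effect appear by depth six?** Take $p\equiv1/2$. The graph carries no information, so no gate improves on the error $\Phi(-\mu)$ of expert $0$. As $d\to\infty$, the rescaled logits of depths $1,3,5$ converge in law to
$$G_1,\qquad2G_1+G_3,\qquad5G_1+4G_3+G_5.$$
Here the $G_r$ are independent standard Gaussians arising from the feature sums at distance $r$, and the coefficients count walks. They are independent of $(y_o,x_o)$. The Gaussian orthant formula gives
$$\limsup_{d\to\infty}\frac{\mathcal E(6)}{\Phi(-\mu)}\le\frac18+\frac{\arcsin\frac2{\sqrt5}+\arcsin\frac5{\sqrt{42}}+\arcsin\frac{14}{\sqrt{210}}}{4\pi}<0.39.$$
If expert $0$ has $75\%$ accuracy, the oracle over the seven depths used in [1] exceeds $90\%$, while no gate exceeds $75\%$. This does not affect the measured gains of Moscat. It suggests reporting oracle curves next to a control, such as the same graph with the label–feature pairs permuted.

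**Comparison with diffusion simulations.** Malik et al. [7] observe power-law persistence on random regular graphs. Their fitted exponent varies with the degree and approaches about $0.22$. The case $\mu=0$ of Theorem 3.6 proves a power law and identifies the limiting exponent as $\theta_3$ for every $d\ge3$. Their smaller time step amounts to a heavier self-loop, which changes only constants in the proof.

**Limitations.** Our results concern two classes and linear experts with deterministic heads, and we report no experiments. The exponents are asymptotic in depth. For Poisson degrees, we determine neither the decay rate nor the behavior at or above the Kesten–Stigum threshold.

## 5 Conclusion

We characterized the oracle ensemble of linear scope experts as a persistence probability. With weakly dependent labels, its decay is set by the return probabilities of the graph. In the regular mixed-homophily model it has three regimes, and it vanishes in precisely the two where deep experts lose their correlation with the label.

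## A Related Work

### A.1 Oracle ensembles

The oracle is a classical benchmark for classifier fusion, and its error is a product when the classifiers are independent [11]. Oracles over GNN depths are studied empirically in [1, 2]. For language model routing, Chen [12] shows that an oracle receives credit for repeated random attempts. Scope experts are deterministic and strongly dependent, and our results determine how many attempts they effectively provide.

### A.2 Depth in block models

Wu et al. [3] analyze the accuracy of linear convolution at each depth. Baranwal [4] proves a dichotomy at the Kesten–Stigum threshold [13] for a distance-attenuated classifier. That work also bounds the probability that two consecutive depths disagree and gives an error floor for local classifiers. Neither work treats the event that all depths fail. The single-expert statements in Theorem 3.6 are in the spirit of [13], and we include them to interpret the oracle rates.

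### A.3 Persistence

The diffusion exponents were introduced in 1996 by Majumdar, Sire, Bray and Cornell and by Derrida, Hakim and Zeitak (see [5]). They were made rigorous in [6]. We borrow from [14] the strategy of coupling the late variables to Gaussians and controlling the early ones separately. The walk formula (4) and the $n^{-3/2}$ correction to return probabilities on regular trees are classical [16]. That correction is the reason dimension three appears.

## B Proof

We use three standard tools.

- **Slepian's inequality** [15]. For centered Gaussian vectors with fixed variances, increasing the covariances increases $\mathbb P(G_i\le a_i\text{ for all }i)$. In particular, if all covariances are nonnegative, this probability is at least the product over the blocks of any partition.
- **Dudley's entropy bound**, in its tail form, for processes with sub-Gaussian increments [17, Section 8.1].
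- **The Wasserstein central limit theorem** [18, Chapter 4]. If the $X_i$ are independent and centered with total variance $s^2$, then the $1$-Wasserstein distance from $\sum X_i$ to $N(0,s^2)$ is at most $Cs^{-2}\sum\mathbb E|X_i|^3$.

### B.1 Arbitrary graphs

Let $w_\ell=\widetilde{\mathbf A}^\ell e_o/\sqrt{q_{2\ell}}$, so that $\langle w_j,w_k\rangle=\varrho(j,k)$. Let $\nu$ be the spectral measure of $\widetilde{\mathbf A}$ at $o$, so that $q_n=\int_{[-1,1]}t^n\,d\nu$.

**Lemma B.1.** *If $i\le j\le k$ have the same parity, then $\varrho(i,k)\le\varrho(i,j)\varrho(j,k)$.*

*Proof.* The claim is $q_{i+k}q_{2j}\le q_{i+j}q_{j+k}$. By Cauchy–Schwarz, $n\mapsto q_{2n}$ is log-convex. All four indices are even, the two pairs have equal sums, and $i+k$ and $2j$ lie in $[i+j,j+k]$. ∎

**Proof for Theorem 3.2.** *Upper bound.* From a largest separated family, keep the more frequent parity and then every second depth. This leaves $n\ge N(L)/4$ depths $\ell_1<\dots<\ell_n$ with $\varrho(\ell_i,\ell_j)\le4^{-|i-j|}$, by Lemma B.1. By Gershgorin's theorem, their Gram matrix has spectrum in $[1/3,5/3]$. Jointly with $y$, we may therefore write in law
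$$\langle w_{\ell_i},x\rangle=\zeta_i/\sqrt3+V_i,$$
where the $\zeta_i$ are independent standard Gaussians, independent of $(V,y)$. The vector $V$ is sub-Gaussian with variance proxy $v^2=\frac43+\frac53\mu^2\sigma^2$.

A union bound over sign vectors gives $\mathbb P(\|V\|_1>2vn)\le2^ne^{-2n}\le e^{-n}$. Outside this event, $|V_i|\le4v$ for at least half of the indices. Given $(V,y)$, these experts fail independently, each with probability at most $\Phi(7v)$. Hence $\mathcal E(L)\le e^{-n}+\Phi(7v)^{n/2}$.

*Lower bound.* Partition each parity class greedily into blocks. A block starting at $i$ contains the depths $k\ge i$ of that parity with $\varrho(i,k)>1/2$. By Lemma B.1, the blocks are consecutive and their starting depths are pairwise separated within each parity. There are thus at most $2N(L)$ blocks.

In a block $B$, put $\tau_k=-\log\varrho(i,k)\in[0,\log2)$. Lemma B.1 gives
$$\varrho(j,k)\ge e^{-|\tau_j-\tau_k|},\qquad\|w_j-w_k\|^2\le2|\tau_j-\tau_k|.$$
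By the second inequality and Dudley's bound, $H_B=\mu\max_{k\in B}|\langle w_k,y\rangle|$ satisfies $\mathbb EH_B^2\le C\mu^2\sigma^2$.

Condition on $y$. All experts in $B$ fail if $-y_o\langle w_k,g\rangle>H_B$ for all $k\in B$. By the first inequality, Slepian's inequality compares this process with $e^{-\tau}W(e^{2\tau})$, where $W$ is Brownian motion. The event therefore has conditional probability at least
$$\mathbb P\big(W(1)>2H_B+1\big)\,\mathbb P\big(\min_{[0,3]}W>-1\big)\ge e^{-C(1+H_B^2)}.$$
All $\varrho(j,k)$ are positive, so these bounds multiply across blocks. Jensen's inequality then gives $\mathcal E(L)\ge\exp(-C\sum_B(1+\mathbb EH_B^2))$. ∎

**Proof for Proposition 3.3.** (1) The numbers $\delta_n=\log(q_{2n}/q_{2n+2})$ are nonnegative and nonincreasing. Also $\delta_0\le-2\log q_1=2\log(d_o+1)$. For separated $j<k$ of equal parity,
$$\log2\le-\log\varrho(j,k)\le\tfrac14(k-j)(\delta_j-\delta_k).$$
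Sum the square roots along $n$ separated depths of one parity. Cauchy–Schwarz gives $2(n-1)\sqrt{\log2}\le\sqrt{L\delta_0}$. Adding the two parities proves the claim.

(2) For $j,k\ge1$ of equal parity, $\varrho(j,k)\asymp(2\sqrt{jk}/(j+k))^\gamma$. The positive powers of a large even integer are therefore separated. Within a dyadic interval $\varrho$ is bounded below, so Lemma B.1 allows only $O(1)$ separated depths of each parity.

(3) Connectedness gives $q_{2k}^{1/2k}\to\|\widetilde{\mathbf A}\|=1$ [16, Section 10]. An $\ell^2$ eigenvector with eigenvalue $\pm1$ would have modulus proportional to $\sqrt{d_v+1}$, which is impossible on an infinite graph. So $\nu(\{\pm1\})=0$. By Cauchy–Schwarz,
$$\sqrt{q_{2j}}\,\varrho(j,k)\le(1-\epsilon)^k/\sqrt{q_{2k}}+\nu(|t|>1-\epsilon)^{1/2}.$$
Let $k\to\infty$ and then $\epsilon\to0$. ∎

**Proof for Proposition 3.4.** Put $\lambda=2p-1$. Almost surely $\sum_v\lambda^{2|v|}<\infty$, since this sum has finite mean. Almost every infinite tree also contains arbitrarily long paths of degree-two nodes, so $\|\widetilde{\mathbf A}\|=1$. Fix such a tree. Since $q_{\ell+|v|}\ge\widetilde{\mathbf A}^\ell(o,v)\widetilde{\mathbf A}^{|v|}(v,o)$, Proposition 3.3 gives $w_\ell(v)\le C_v\varrho(|v|,\ell)\to0$. Hence $w_\ell\to0$ weakly.

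Generate the labels by retaining each edge with probability $|\lambda|$ and giving each cluster an independent uniform sign. If $\lambda<0$, also multiply by $(-1)^{|v|}$. Let $\mathcal H_n$ reveal the clusters, the signs of those meeting $\{|v|\le n\}$, and the noise in that ball. The revealed part of $\langle w_\ell,x\rangle$ has $L^1$ norm at most
$$(1+\mu)\sum_{|v|\le n}w_\ell(v)+\mu\sum_{|v|>n}|\lambda|^{|v|-n}w_\ell(v)\longrightarrow0\qquad(\ell\to\infty).$$
The remainder is conditionally symmetric and has an independent Gaussian component whose variance tends to $1$. So $\mathbb P(\text{expert }\ell\text{ fails}\mid\mathcal H_n)\to1/2$ in $L^1$. The event that all experts fail thus has conditional probability at most $1/2$ given every $\mathcal H_n$. By Lévy's zero–one law, it is null. ∎

### B.2 Decomposing the logits

From now on, Assumption 3.5 holds and constants may depend on the model.

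Write $1=\sum_{j=1}^Ja_j\phi_j$, with $a_j>0$ and orthonormal $\phi_j$ satisfying $K\phi_j=\lambda_j\phi_j$. Let $S_r=\{v:|v|=r\}$, and let $\mathcal F_r$ contain all variables within distance $r$. For $j\ge1$, set
$$Y_{j,r}=b^{-r/2}\sum_{v\in S_r}y_v\phi_j(m_v),\qquad\kappa_j=\sqrt b\,\lambda_j,\qquad\alpha_j=\mu a_j.$$
We treat the noise as mode $0$, with $Y_{0,r}=b^{-r/2}\sum_{S_r}g_v$, $\kappa_0=0$ and $\alpha_0=1$. When $\mu=0$, only this mode is kept. Then
$$T_r:=b^{-r/2}\sum_{v\in S_r}x_v=\sum_j\alpha_jY_{j,r}.$$

Define the innovations $\xi_{j,0}=Y_{j,0}$ and $\xi_{j,r}=Y_{j,r}-\kappa_jY_{j,r-1}$. If $v\in S_r$ has parent $u$, then $\mathbb E[y_v\phi_j(m_v)\mid\mathcal F_{r-1}]=\lambda_jy_u\phi_j(m_u)$. For $r\ge2$, the vector $(\xi_{j,r})_j$ is therefore $b^{-r/2}$ times a sum of $db^{r-1}$ conditionally independent centered vectors, whose coordinates are bounded or Gaussian. The innovations with $r\le1$ are themselves bounded or Gaussian. Iterating the conditional moment generating function gives, for deterministic coefficients $e$,
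$$\mathbb P\Big(\Big|\sum_{j,r}e_{j,r}\xi_{j,r}\Big|>t\|e\|_2\Big)\le Ce^{-ct^2}.\tag{2}$$
The same bound holds given $\mathcal F_n$ if $e$ is supported on $r>n\ge1$.

Let $X_\ell=((\mathbf A+\mathbf I)^\ell x)_o$, which is a positive multiple of $(\widetilde{\mathbf A}^\ell x)_o$. Put $u_\ell(r)=b^{r/2}(\mathbf A+\mathbf I)^\ell(o,v)$ for $v\in S_r$. Then
$$X_\ell=\sum_ru_\ell(r)T_r=\sum_j\alpha_j\sum_rc_{j,\ell}(r)\xi_{j,r},\qquad c_{j,\ell}(r)=\sum_{i\ge0}\kappa_j^i\,u_\ell(r+i).\tag{3}$$
Note that $c_{j,\ell}(r)=0$ for $r>\ell$. Define
$$\Pi(z)=1+\sqrt b\,(z+z^{-1}),\qquad\Lambda=\Pi(1),\qquad F_j(z)=\frac{1-z^2}{(1-z^2/b)(1-\kappa_jz)}.$$
For $|\kappa_j|>1$, put
$$\beta_j=\Pi(1/\kappa_j)=1+b\lambda_j+1/\lambda_j,\qquad\gamma_j=\frac{1-\kappa_j^{-2}}{1-\kappa_j^{-2}/b}>0.$$
Terms containing $\gamma_j$ are omitted when $|\kappa_j|\le1$.

If $\kappa_j>1$, then $\beta_j>\Lambda$. If $\kappa_j<-1$, then $|\beta_j|\ge\Lambda$ exactly when $b|\lambda_j|+1/|\lambda_j|\ge2+2\sqrt b$, that is, when $\lambda_j\le\lambda_-$. So **regime (iii) holds exactly when some $|\beta_j|\ge\Lambda$.**

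**Lemma B.2 (Coefficients).** *We have $c_{j,\ell}(r)=c^{\rm bulk}_{j,\ell}(r)+\gamma_j\beta_j^\ell\kappa_j^{-r}$, where*
$$c^{\rm bulk}_{j,\ell}(r)=\frac1{2\pi}\int_{-\pi}^\pi\Pi(e^{i\omega})^\ell F_j(e^{i\omega})e^{ir\omega}\,d\omega,\qquad\|c^{\rm bulk}_{j,\ell}\|_2\le C\Lambda^\ell(\ell+1)^{-1/4}.$$

*Proof.* The array $u$ is determined by $u_0(r)=\mathbf 1_{r=0}$ and
$$u_{\ell+1}(r)=u_\ell(r)+\sqrt b\,\big(u_\ell(r-1)+u_\ell(r+1)\big)\qquad(r\ge0),$$
with the convention $u_\ell(-1)=u_\ell(1)/b$. Writing $[z^0]$ for the constant term of the Laurent series at $0$, we claim that
$$u_\ell(r)=[z^0]\ \Pi(z)^\ell z^rF_0(z).\tag{4}$$
The right side satisfies the initial condition and the recursion. It satisfies the convention because $[z^0]\,\Pi^\ell(z^{-1}-z)=0$ by symmetry.

Summing the geometric series gives $c_{j,\ell}(r)=[z^0]\,\Pi^\ell z^rF_j$. Now move the contour from a small circle to the unit circle. The pole $1/\kappa_j$ is crossed exactly when $|\kappa_j|>1$, and it contributes $\gamma_j\beta_j^\ell\kappa_j^{-r}$. When $\kappa_j=\pm1$, the pole is removable. Finally, $F_j$ is bounded on the unit circle and $|\Pi(e^{i\omega})|\le\Lambda e^{-c\omega^2}$ on $[-\pi,\pi]$. Parseval's identity gives the norm bound. ∎

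To identify the heads, let $\bar Y_{j,r}=\mathbb E[y_oY_{j,r}]$ for $j\ge1$. This equals $a_j$ for $r=0$ and $\frac dba_j\kappa_j^r$ for $r\ge1$. Put $\bar X_{j,\ell}=\sum_ru_\ell(r)\bar Y_{j,r}$, so that $\bar X_\ell:=\mathbb E[y_oX_\ell]=\sum_{j\ge1}\alpha_j\bar X_{j,\ell}$.

**Lemma B.3 (Heads).** *We have $u_\ell(0)\asymp\Lambda^\ell(\ell+1)^{-3/2}$. In regimes (i) and (ii), there is $\ell_0\ge1$ such that $s_\ell=1$ for all $\ell\ge\ell_0$. In regime (iii), let $\beta=\max|\beta_j|$. Then $\bar X_\ell\ge c\beta^\ell$ for even $\ell$, and some mode $j_*$ satisfies $s_\ell\bar X_{j_*,\ell}\ge c\beta^\ell$ for all large $\ell$.*

*Proof.* By (4), $\bar X_{j,\ell}=a_j[z^0]\,\Pi^\ell F_j(z)(1+\kappa_jz/b)$. Move the contour as before, and average the integrand over $z$ and $1/z$. This gives
$$\bar X_{j,\ell}=\frac{a_jd}b\left[\frac{1-\lambda_j^2}\pi\int_{-\pi}^\pi\frac{(1+2\sqrt b\cos\omega)^\ell\sin^2\omega}{|1-e^{2i\omega}/b|^2\,|1-\kappa_je^{i\omega}|^2}\,d\omega+\gamma_j\beta_j^\ell\right].$$
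By Laplace's method at $\omega=0$, the integral is positive for large $\ell$. Its order is $\Lambda^\ell\ell^{-3/2}$, or $\Lambda^\ell\ell^{-1/2}$ if $\kappa_j=1$. The same formula with $\lambda_j=0$ and $a_j=1$ computes $u_\ell(0)$, which is positive for all $\ell$. The first two claims follow.

In regime (iii), every term is nonnegative for even $\ell$, which gives the bound on $\bar X_\ell$. For odd $\ell$, consider the sum of the residue terms of $\bar X_\ell$ with $|\beta_j|\ge\Lambda$. Grouping by $|\beta_j|$ shows that this sum either vanishes identically or dominates all other terms. If it vanishes, the positive integrals dominate. Either way, the odd heads are eventually equal to some $\varepsilon\in\{\pm1\}$.

Some $\beta_{j_*}$ equals $\varepsilon\beta$. This is immediate if both $\pm\beta$ occur, and otherwise the one that occurs determines $\varepsilon$. This mode has the required property. ∎

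### B.3 Gaussian approximation

Let $k=3$ in regime (i) and $k=1$ in regime (ii). Put $D=\sqrt b/\Lambda$. Let $\psi(x)$ be the positive multiple of $x^{(k-1)/2}e^{-x^2/4D}$ with unit norm in $L^2(0,\infty)$. Define
$$\varphi_t(x)=t^{-1/4}\psi(x/\sqrt t),\qquad f_\ell(r)=\varphi_\ell(r)\mathbf 1_{r\le\ell},\qquad f_0=0.$$
A Gaussian integral gives $\langle\varphi_s,\varphi_t\rangle=(2\sqrt{st}/(s+t))^{k/2}$. Hence $U_t=\int_0^\infty\varphi_t\,dW$ is the process in (1).

**Lemma B.4 (Scaling).** *There are constants $h_j$, not all zero, such that for all $j$ and $\ell\ge1$,*
$$\|\ell^{k/4}\Lambda^{-\ell}c_{j,\ell}-h_jf_\ell\|_2\le C\ell^{-1/2}.$$

*Proof.* After division by $\Lambda^\ell$, the residue terms are exponentially small in $\ell^2$. On $[-\pi,\pi]$,
$$|\Lambda^{-\ell}\Pi(e^{i\omega})^\ell-e^{-D\ell\omega^2}|\le C\ell\omega^4e^{-c\ell\omega^2}.$$

If $\kappa_j\ne1$, then $F_j(e^{i\omega})=-2i\omega/((1-1/b)(1-\kappa_j))+O(\omega^2)$. Replace both factors in $\Lambda^{-\ell}c^{\rm bulk}_{j,\ell}$ by their leading terms. By Parseval's identity, the $\ell^2$ error is $O(\ell^{-5/4})$. The Fourier integral of $-i\omega e^{-D\ell\omega^2}$ over $\mathbb R$ is a constant multiple of $\ell^{-3/2}re^{-r^2/4D\ell}$. This sequence has norm of order $\ell^{-3/4}$.

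If $\kappa_j=1$, then $F_j(e^{i\omega})=2/(1-1/b)+O(|\omega|)$. The leading term is now a multiple of $\ell^{-1/2}e^{-r^2/4D\ell}$, and the $\ell^2$ error is $O(\ell^{-3/4})$.

In both cases, extending the integral to $\mathbb R$ periodizes the integrand, at an exponentially small cost in $\ell^2$. Truncating at $r=\ell$ also has an exponentially small cost. So every $h_j$ is nonzero in regime (i), and only the mode with $\kappa_j=1$ has $h_j\ne0$ in regime (ii). ∎

**Lemma B.5 (Coupling).** *There is $\varsigma>0$ such that the following holds for $\eta_r=\varsigma^{-1}\sum_j\alpha_jh_j\xi_{j,r}$. After adding an independent uniform variable to each level of the filtration, there are standard Gaussians $G_r$, $r\ge2$, such that $G_r$ is $\mathcal F_r$-measurable, is independent of $\mathcal F_{r-1}$, and satisfies $\mathbb E|\eta_r-G_r|\le Cb^{-r/2}$.*

*Proof.* Given $\mathcal F_{r-1}$, the variable $\varsigma b^{r/2}\eta_r$ is a sum over $S_r$ of independent centered terms with bounded third moments. The variance of a term is a function $V(m)$ of the parent's subgroup. It is positive, because some $h_j\ne0$ and all $p(m,m')$ lie in $(0,1)$.

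Set $\varsigma^2=\frac db\sum_m\Pr(m)V(m)$. The conditional variance of $\eta_r$ is then $\varsigma^{-2}b^{1-r}\sum_{u\in S_{r-1}}V(m_u)$. It is bounded below, has mean $1$, and has standard deviation $O(b^{-r/2})$. By the Wasserstein central limit theorem, the conditional law of $\eta_r$ is at expected distance $O(b^{-r/2})$ from $N(0,1)$. Take $G_r$ from the conditional quantile coupling, which attains this distance. ∎

Put $Z_0=X_0$ and $Z_\ell=\varsigma^{-1}\ell^{k/4}\Lambda^{-\ell}X_\ell$ for $\ell\ge1$. For an interval $I$, let $Z_\ell^I$ be the part of $Z_\ell$ formed by the innovations with $r\in I$ in (3). Let $U_\ell^I=\sum_{r\in I}f_\ell(r)G_r$. If $I\subset(n,\infty)$ with $n\ge1$, then for all $\ell$ and $0<\epsilon\le1$,
$$\mathbb P\big(|Z_\ell^I-U_\ell^I|>\epsilon\big)\le C\epsilon^{-1}e^{-c\epsilon^2n}.\tag{5}$$
Indeed, both variables vanish for $\ell\le n$. For $\ell>n$, apply (2) to the error in Lemma B.4, and apply Markov's inequality to $\sum_{r>n}|\eta_r-G_r|$.

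### B.4 Proof for Theorem 3.6 (i) and (ii)

Let $L$ be large, and set
$$\delta=\frac1{\log L},\quad R=\lceil\log^4L\rceil,\quad H=\log R,\quad R_0=\lceil H^5\rceil,\quad L_0=4R_0^2,\quad L_1=R^4.$$
Split the levels into $I_0=[0,R_0]$, $I_1=(R_0,R]$ and $I_2=(R,\infty)$. Call an event *negligible* if its probability is at most $e^{-c\log^2L}$.

**Step 1: deep experts.** Let $E_0$ be the event that
$$|Z_\ell^{I_2}-U_\ell^{I_2}|\le\delta\quad(\ell\le L),\qquad|Z_\ell^{[0,R]}|\le\delta\quad(L_1\le\ell\le L).$$
Its complement is negligible. For the first condition, use (5). For the second, use (2), since the squared coefficient norm is at most $CR\ell^{-1/2}\le C/R$.

Realize the independent Gaussians $G_r$, $r>R$, as increments $W(r+1)-W(r)$. For $\ell\ge L_1$, the variance of $U_\ell^{I_2}-U_\ell$ is at most $CR\ell^{-1/2}+C/\ell\le C/R$. Also $\|\varphi_s-\varphi_t\|\le C|s-t|/\ell$ for $s,t\ge\ell$. By Dudley's bound, outside a negligible event,
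$$|U_t-U_\ell^{I_2}|\le\delta\quad\text{for all }L_1\le\ell\le L\text{ and }t\in[\ell,\ell+1].$$
The law of $U$ is invariant under rescaling time, and $L_1=L^{o(1)}$. So (1) gives, for each fixed real $a$,
$$\mathbb P\big(U_\ell^{I_2}\le a\delta\text{ for }L_1\le\ell\le L\big)=L^{-\theta_k+o(1)}.\tag{6}$$

If all experts fail, then by Lemma B.3 the $Z_\ell$ with $L_1\le\ell\le L$ share a sign. By $E_0$, (6) and symmetry, $\mathcal E(L)\le L^{-\theta_k+o(1)}$.

Moreover, $Z_L-U_L^{I_2}\to0$ in probability. The Gaussian $U_L^{I_2}$ is independent of $y_o$, and its variance tends to $1$. So the accuracy of expert $L$ tends to $1/2$. Its correlation with $y_o$ tends to $0$, because $Z_L^2$ is uniformly integrable by (2).

For the lower bound on $\mathcal E(L)$, we must also make the experts below depth $L_1$ fail, at a cost of $L^{o(1)}$. We use two changes of measure. If $d\mathbb Q/d\mathbb P=e^{\Xi-s^2/2}$ with $\Xi\sim N(0,s^2)$, Hölder's inequality gives
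$$\mathbb Q(E)\le\mathbb P(E)^{1/(1+\epsilon)}e^{s^2/2\epsilon}\qquad(\epsilon>0).\tag{7}$$
When $s^2=o(\log L)$, negligible events therefore remain negligible under $\mathbb Q$. Likewise, a lower bound $L^{-\theta_k+o(1)}$ under $\mathbb Q$ implies the same bound under $\mathbb P$.

**Step 2: intermediate experts.** Let $\tau_r=C_1H/\sqrt r$ for $R_0<r\le R^2$, and $\tau_r=0$ otherwise. Then $\|\tau\|^2=O(H^3)$ and $\langle f_\ell,\tau\rangle\ge0$ for all $\ell$. Summing over $\sqrt\ell/2<r\le\sqrt\ell$ shows that, for a large constant $C_1$,
$$\langle f_\ell,\tau\rangle\ge5H\qquad(L_0\le\ell\le L_1).$$

Let $\mathbb Q$ have density $\exp(-\sum\tau_rG_r-\|\tau\|^2/2)$. It agrees with $\mathbb P$ on $\mathcal F_{R_0}$. Under $\mathbb Q$, the variables $\widehat G_r=G_r+\tau_r$ are independent standard Gaussians, and those with $r>R$ are independent of $\mathcal F_R$. Define $\widehat U_\ell^I$ from $\widehat G$ as $U_\ell^I$ was defined from $G$.

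Let $E_1\in\mathcal F_R$ be the event that $y_o=1$ and, for all $\ell\le L_1$,
$$|Z_\ell^{I_0}|\le H,\qquad|\widehat U_\ell^{I_1}|\le H,\qquad|Z_\ell^{I_1}-U_\ell^{I_1}|\le1.$$
The first two conditions fail with $\mathbb Q$-probability at most $Ce^{4H-cH^2}$. By (5), the third fails with $\mathbb P$-probability at most $Ce^{4H-cH^5}$, hence with $\mathbb Q$-probability $o(1)$ by (7). Thus $\mathbb Q(E_1)\to1/2$.

Let $E_2$ be the event that
$$\widehat U_\ell^{I_2}\le H\quad(\ell<L_1),\qquad\widehat U_\ell^{I_2}\le-3\delta\quad(L_1\le\ell\le L).$$
The first condition holds with probability $1-o(1)$. Since $f_\ell\ge0$, Slepian's inequality and (6) give $\mathbb Q(E_2)\ge L^{-\theta_k+o(1)}$. The events $E_1$ and $E_2$ are independent under $\mathbb Q$, so the same bound holds for $E_0\cap E_1\cap E_2$.

On this intersection, $Z_\ell\le4H-\langle f_\ell,\tau\rangle$ for $\ell<L_1$, and $Z_\ell\le-\delta$ for $L_1\le\ell\le L$. Also $Z_\ell=Z_\ell^{I_0}$ for $\ell\le R_0$. By (7), the event
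$$E=\big\{y_o=1;\ \ |Z_\ell|\le H\ (\ell<\ell_0);\ \ Z_\ell\le4H\ (\ell\le L_0);\ \ Z_\ell<0\ (L_0\le\ell\le L)\big\}$$
therefore satisfies $\mathbb P(E)\ge L^{-\theta_k+o(1)}$.

**Step 3: shallow experts.** Write $Z_\ell[x']$ for the normalized logit of a feature vector $x'$. Since $u_\ell(\ell)>0$, a triangular system gives a radial vector $x^\circ$, supported on $|v|<\ell_0$, with $Z_\ell[x^\circ]=2s_\ell$ for $\ell<\ell_0$. Put
$$x'=Hx^\circ+H^{14}\mathbf 1_{S_{\ell_0}}.$$

For $|v|\le\ell_0\le\ell$, the entry $(\mathbf A+\mathbf I)^\ell(o,v)$ lies between $u_{\ell-|v|}(0)$ and $u_{\ell+|v|}(0)$. By Lemma B.3, it has order $\Lambda^\ell\ell^{-3/2}$. Hence $Z_\ell[x']\ge cH^{14}\ell^{-5/4}>0$ for all $\ell\ge\ell_0$. This exceeds $4H$ when $\ell\le L_0=O(H^{10})$. For $\ell<\ell_0$, we have $Z_\ell[x']=2Hs_\ell$.

On $E$, every expert up to depth $L$ therefore fails on the features $x-x'$. Shifting the noise by $-x'$ is a change of measure of the form (7), with $s^2=O(H^{28})=o(\log L)$. We conclude that $\mathcal E(L)\ge L^{-\theta_k+o(1)}$. ∎

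### B.5 Proof for Theorem 3.6 (iii)

Lemma B.2 and (2) give $\mathbb EX_\ell^2\le C\beta^{2\ell}$. Together with Lemma B.3, this proves the correlation claim. To bound the oracle error, we make a finite ball imitate the mean profile of the opposite label.

For $j\ge1$, put $Y^*_{j,r}=-(1+\epsilon\mathbf 1_{j=j_*})\bar Y_{j,r}$, and let $T_r^*=\sum_{j\ge1}\alpha_jY^*_{j,r}$. The logits of this profile are
$$X_\ell^*=\sum_ru_\ell(r)T_r^*=-\bar X_\ell-\epsilon\alpha_{j_*}\bar X_{j_*,\ell}.$$
Fix a small $\epsilon>0$. Then there is $c_*>0$ with
$$s_\ell X_\ell^*\le-c_*\beta^\ell\quad\text{whenever }s_\ell\ne0.\tag{8}$$
For large $\ell$, this follows from Lemma B.3. For the finitely many remaining depths, it follows from $s_\ell\bar X_\ell>0$.

Next, for large $n$, some configuration on $S_n$ has $|Y_{j,n}-Y^*_{j,n}|\le C$ for all $j\ge1$. To see this, sample the pairs $(y_v,m_v)$ independently from
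$$\tfrac12\Pr(m)\Big(1+y\sum_j\epsilon_j\phi_j(m)\Big),\qquad\epsilon_j=b^{n/2}Y^*_{j,n}/|S_n|=O(|\lambda_j|^n).$$
This is a probability law for large $n$. Under it, $Y_{j,n}$ has mean $Y^*_{j,n}$ and variance at most $d/b$, so Chebyshev's inequality gives the configuration.

Under Assumption 3.5, every finite configuration has positive probability, and the noise has full support. So the event
$$B_n=\Big\{y_o=1,\ \ \max_{j\ge1}|Y_{j,n}-Y^*_{j,n}|\le C,\ \ \sum_{r\le n}|T_r-T_r^*|\le1/n\Big\}\in\mathcal F_n$$
has positive probability. Since $Y^*_{j,r}=\kappa_j^{r-n}Y^*_{j,n}$ for $r\ge n$,
$$X_\ell-X_\ell^*=\sum_{r\le n}u_\ell(r)(T_r-T_r^*)+\sum_{j\ge1}\alpha_j\kappa_jc_{j,\ell}(n+1)(Y_{j,n}-Y^*_{j,n})+\sum_j\alpha_j\sum_{r>n}c_{j,\ell}(r)\xi_{j,r}.$$
The last two sums vanish for $\ell\le n$. Divide by $\beta^\ell\ge\Lambda^\ell$, condition on $B_n$, and let $n\to\infty$. Lemma B.2 controls each sum uniformly in $\ell$:

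- The first is $O(1/n)$.
- The second is $O\big(n^{-1/4}+\sum_j\gamma_j|\kappa_j|^{-n}\big)$.
- The residue part of the third is at most $C\sum_j\gamma_j\big|\sum_{r>n}\kappa_j^{-r}\xi_{j,r}\big|$, which tends to $0$ in probability by (2).
- The bulk part of the third exceeds $c_*/4$ for some $\ell>n$ with probability at most $\sum_{\ell>n}Ce^{-c\sqrt\ell}$, again by (2).

For a large fixed $n$, it follows that $|X_\ell-X_\ell^*|<c_*\beta^\ell$ for all $\ell$, with conditional probability at least $1/2$. By (8), every expert then fails. Hence $\mathcal E(L)\ge\mathbb P(B_n)/2>0$ for all $L$. ∎
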